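# Exact Hidden Markov Representations of Stationary Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Künsch, Geman and Kehagias showed that functions of finite-state nearest-neighbor Gibbs fields approximate every finite-valued stationary random field weakly. We determine which fields have an exact representation when the dimension is $d\ge2$ and the hidden state space is countable. A stationary field with a finite alphabet is a function, onto that alphabet, of such a stationary Gibbs field if and only if it is a stationary mixture of product measures with strictly positive marginals. One unbounded nearest-neighbor potential, depending only on the dimension and the alphabet, represents all these fields. They include every stationary Gibbs field with a summable shift-invariant potential. If hard constraints are allowed, every finite-valued stationary field is represented, and the hidden state exceeds $N$ with probability $O((\log N)^{-(d-1)/d})$. This order is optimal: for each smaller order, some ergodic binary field lies at $\bar d$-distance $1/2$ from all hidden Markov fields that attain it.

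## 1 Introduction

Let $X=\{X_t\}$ be a nearest-neighbor Markov random field on $\mathbb Z^d$, and let $f$ be a function on its state space. The field $Y_t=f(X_t)$ is a *hidden Markov random field*. It can have dependence at every range, while conditioning $X$ on $Y$ merely restricts the states available at each site. One would therefore like to put as many fields as possible in this form. Here are three candidates.

**Example: Degraded Images.** A stationary scene $Z$, about which nothing else is assumed, is recorded by a sensor that replaces each pixel independently, with small positive probability, by a uniformly chosen grey level.

**Example: Latent Intensities.** Presence or absence of a species is recorded on a grid. Given a stationary real field $G$, the records are independent, with presence at $t$ having probability $1/(1+e^{-G_t})$.

**Example: Long-Range Interactions.** A texture or a magnet is described by a Gibbs distribution whose potential is summable but involves sets of all sizes and diameters.

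Künsch, Geman and Kehagias [15] asked how general hidden Markov random fields are. They proved that functions of finite-state nearest-neighbor Gibbs fields are weakly dense among finite-valued stationary fields, and they built a consistent estimator on this result. They also pointed out that in one dimension the answer is much more restrictive for Ornstein's distance $\bar d$ [18]. Exact representation is more restrictive still.

We solve the exact problem for countable hidden state spaces in dimensions $d\ge2$. Call a stationary field *noisy* if its values are conditionally independent, with strictly positive laws, given some stationary field. The first two examples are noisy by definition, and we shall see that the third is noisy too. The main result (§2) is that the hidden nearest-neighbor Gibbs fields are precisely the noisy fields. A single potential serves for all of them: the field to be represented selects a phase of one fixed model. The zero-energy configurations of the same model represent every finite-valued stationary field, noisy or not.

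The hidden state space is infinite and the potential is unbounded. Infinitely many states are unavoidable, and in §3 we find the exact order of the tail that the hidden state must be allowed to have. It follows in particular that finite-state hidden Markov fields are not $\bar d$-dense in any dimension $d\ge 2$. We do not characterize the fields that have a finite-state representation, and we do not treat estimation.

**Related Work.** Functions of finite Markov chains were studied by Blackwell and Koopmans [1] and Dharmadhikari [5], and characterized algebraically by Heller [10]. Countable-state Gibbs chains can have phase transitions [20], but the stationary ones are Markov chains [12], so our characterization fails for $d=1$.

Letting a symbol store information about distant sites is a familiar device in ergodic theory. It appears in the bilaterally deterministic generators of Ornstein and Weiss [17] and in Kalikow's countable generators [11]. Our hard-constraint construction is in that spirit. It uses a stationary forest with small branches, of the kind constructed with optimal tails by Bramson, Zeitouni and Zerner [2].

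The closest result at positive temperature that we know is due to Gács [8]. He obtains a planar finite-state potential with a Gibbs state for each infinite sequence of bits, and he notes that the number of degrees of freedom a phase can carry in a cube is of surface order. That bound underlies §3. The universal spin models of [4] and [13] simulate finite systems approximately, with parameters that depend on the target. Here the potential is fixed, the system is infinite and stationary, and the laws are equal.

To obtain equality we must remove the thermal noise of the model exactly. We do so by a cluster expansion [14], in Dobrushin's inductive form [6], and a positivity argument patterned on the Lovász local lemma (see [19]). An order-theoretic relative of that argument appears in [16].

## 2 Representation

### 2.1 Notation and Preliminaries

Let $S=\mathbb Z^d$ and $\Delta=2d$. For $V\subset S$, let $\partial V$ be the set of sites outside $V$ with a neighbor in $V$, and let $\bar V=V\cup\partial V$. At most $\Delta^{2n}$ connected sets of $n$ sites contain a given site, as one sees by walking around a spanning tree. The observed alphabet is $E=\mathbb Z/q\mathbb Z$, with $q\ge2$. "Countable" includes finite, and "equivariant" means commuting with shifts.

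A field $X$ with countable state space $A$ is *Markov* if, for every finite $V$, the restrictions $X_V$ and $X_{S\setminus\bar V}$ are conditionally independent given $X_{\partial V}$.

A *nearest-neighbor potential* is a shift-invariant family of real-valued site and edge energies. The field $X$ is *Gibbs* for it if, for every finite $V$, the conditional law of $X_V$ given $X_{S\setminus V}$ is almost surely proportional to $e^{-U_V}$. Here $U_V$ is the sum of the terms meeting $V$, and the weights are required to have a finite sum. A Gibbs field is Markov, and it gives positive probability to every finite pattern.

A stationary $E$-valued field $Y$ is *noisy* if there is a stationary field $P=\{P_t\}$ of strictly positive probability vectors on $E$ such that the law of $Y$ is $\mathbb E\prod_tP_t$. It is *uniformly noisy* if the entries of $P_t$ can be bounded below by a positive constant.

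For $k\ge1$, let $\pi_k$ be the law on $E$ that chooses uniformly with probability $2^{-k}$ and otherwise returns $0$. A noisy field can be realized as

$$Y=Z+\xi,\qquad (Z,K)\text{ stationary},\qquad \mathcal L(\xi\mid Z,K)=\prod_t\pi_{K_t}. \tag{1}$$

Indeed, let $K_t$ be the least $k\ge1$ with $2^{-k}/q\le\min P_t$. Write $P_t=(1-2^{-K_t})P_t'+2^{-K_t}\cdot\text{uniform}$, and draw the $Z_t$ independently from the $P'_t$. In the uniformly noisy case we can take $K$ constant.

### 2.2 Statement of Results

**Theorem 2.2.1** *Let $d\ge2$. There are a countable set $A$, a surjection $f:A\to E$, and a nearest-neighbor potential $\Phi$ on $A$, depending only on $d$ and $q$, such that the following are equivalent for every stationary $E$-valued field $Y$.*

*(a) $Y$ is noisy.*

*(b) $Y$ has the law of $\{f(X_t)\}$ for a stationary Gibbs field $X$ with potential $\Phi$.*

*(c) $Y$ has the law of $\{g(X_t)\}$, where $X$ is a stationary Gibbs field for some nearest-neighbor potential on some countable state space, and $g$ maps that space onto $E$.*

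**Theorem 2.2.2** *Let $d\ge2$. Let $Y$ be a stationary $E$-valued Gibbs field for a shift-invariant potential $\{\Psi_W\}$, indexed by the finite sets $W\subset S$, with $\sum_{W\ni0}\|\Psi_W\|_\infty<\infty$. Then $Y$ satisfies (a), (b) and (c).*

**Theorem 2.2.3** *Let $d\ge2$, and let $Z$ be any stationary $E$-valued field.*

*(i) $Z$ has the law of $\{f(X_t)\}$ for a stationary Markov field $X$ with values in $A$.*

*(ii) $Z$ is a factor, by a measurable equivariant map, of a stationary Gibbs field with potential $\Phi$.*

**Remarks.**

1. The ergodic Gibbs fields in Theorem 2.2.2 are those for which the consistency theorem for random fields in [15] is stated. With countably many states, they all belong to the model.

2. If $Y$ is ergodic, then $X$ in (b) can be taken ergodic, because the ergodic components of a stationary Gibbs field are Gibbs ([9], Chapter 14).

3. For $d=1$, a stationary Gibbs field on a countable state space is an irreducible aperiodic Markov chain [12], hence mixing. A slightly noisy alternating sequence then satisfies (a) but not (c).

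### 2.3 Proof

Arrange the lattice into a forest in which every site has a path to infinity and finitely many descendants. Each site keeps a record of the data at all its descendants, and the potential penalizes disagreement between a site and its parent. Since the penalties grow along each path, arbitrary data survive at positive temperature, up to a small thermal error. A symmetry of the potential makes this error additive and independent of the data. The main step is to show that it can be completed, by a second independent error, to exactly the noise $\xi$ of (1).

**The model.** A *record* $a$ is a finite set $T\subset S$ containing $0$, in which each site carries an arrow pointing to one of its neighbors, a *label* in $E$, and a *mark* in $\{1,2,\dots\}$. The arrows lead within $T$ from every site to the root $0$, and the arrow at $0$ points out of $T$.

Let $A$ be the set of records, $f(a)$ the label of the root, and $|a|$ the sum of the marks, called the *weight*. A *child* is a site of $T$ whose arrow points to $0$. For a child $u$, the *branch* $a^u$ is the record formed by $u$ and the sites that lead to it, translated by $-u$. Thus $|a^u|<|a|$.

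There are at most $R^n$ records of weight $n$, where $R=2^{\Delta+1}\Delta q$. To see this, list the sites in depth-first order. Then specify the root arrow, the sequence of marks (a composition of $n$), and each site's label and set of incoming arrows.

In a configuration $x\in A^S$, say that $s$ *lists* $t$ if $t-s$ is a child in $x_s$. Say that $t$ is *attached* to $s$ if moreover $x_t=x_s^{t-s}$. A site can be attached only to the neighbor indicated by its root arrow. Put $H=H_1+H_2$, where

$$H_1(x)=\sum_{t\text{ unattached}}|x_t|,\qquad H_2(x)=\sum_{\substack{(s,t):\ s\text{ lists }t,\\ t\text{ is not attached to }s}}|x_s^{t-s}| .$$

Each term depends on the states at the two ends of one edge. So $\beta H$ is the formal Hamiltonian of a nearest-neighbor potential $\Phi$. To fix $\beta$, set

$$\theta=\frac1{3\cdot2^{\Delta+1}\Delta^2},\qquad c=\frac{\theta}{32e^3q^2\Delta^2},$$

and take $\beta$ so large that

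$$\sum_{a\in A}e^{-(\beta-1)|a|}\le1,\qquad (\Delta+1)e^{-(\beta-1)k}\le c\,2^{-k}\quad\text{for all }k\ge1. \tag{2}$$

For $y\in E^S$, define $y\cdot x$ by adding $y_{t+u}$ to the label at position $u$ of the record $x_t$, for all $t$ and $u$. This operation permutes the states at each site and preserves every term of $H$. It therefore maps Gibbs measures to Gibbs measures. Writing $\bar f(x)=\{f(x_t)\}$, we have

$$\bar f(y\cdot x)=y+\bar f(x). \tag{3}$$

**Forests.** A *forest* assigns to each site $t$ a neighbor $p(t)$, its parent, in such a way that there are no cycles and every set $T_t=\{s:p^n(s)=t\text{ for some }n\ge0\}$ is finite. A *marked forest* $\omega$ is a forest together with marks $k_t\ge1$. It defines a configuration $x^\omega$, in which $x^\omega_t$ is $T_t-t$ with its arrows and marks and with all labels $0$. Every term of $H(x^\omega)$ vanishes.

**Lemma 2.3.1** *For $d\ge2$ there is a stationary random forest with $\mathbb P(|T_0|>n)=O(n^{-(d-1)/d})$.*

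**Proof of Lemma 2.3.1.** Let $g_1,\dots,g_d$ be independent uniformly distributed $2$-adic integers. Let $v_i(t)$ be the $2$-adic valuation of $t_i+g_i$; almost surely all of these are finite. Obtain $p(t)$ by adding $1$ to the first coordinate $i$ that minimizes $v_i(t)$. This rule is stationary and creates no cycles.

Let $l(t)$ be the second smallest of $v_1(t),\dots,v_d(t)$, counting multiplicity. The $d-1$ unchanged coordinates have valuation at least $l(t)$, so $l(p(t))\ge l(t)$.

Suppose that $l(0)<j$. Then every step of a path leading to $0$ increments a coordinate whose valuation is less than $j$. Each coordinate is therefore incremented fewer than $2^j$ times, and $|T_0|\le2^{jd}$. Finally, $\mathbb P(l(0)\ge j)\le d\,2^{-j(d-1)}$. q.e.d.

The three theorems follow from the next two propositions.

**Proposition 2.3.1** *For each marked forest $\omega$ there are probability measures $\nu^\omega$ on $A^S$ and $\lambda^\omega$ on $E^S$, depending measurably and equivariantly on $\omega$, with the following properties.*

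*(i) $\nu^\omega$ is Gibbs for $\Phi$.*

*(ii) $\nu^\omega\big(x_t\ne x_t^\omega,\ \max(|x_t|,|x^\omega_t|)>n\big)\le e^{-n}$ for all $t$ and $n\ge0$.*

*(iii) If $X^0$ and $\zeta$ are independent, with laws $\nu^\omega$ and $\lambda^\omega$, then $\bar f(X^0)+\zeta$ has law $\prod_t\pi_{k_t}$.*

**Proposition 2.3.2** *Let $(X,M)$ be jointly stationary, with $X$ countable-valued, and let $g$ map the states of $X$ to $E$. Suppose that $M$ determines, measurably and equivariantly, finite sets of states $A_t$ and finite sets of sites $N_t\ni t$, such that $g(A_t)=E$, and $s\in N_t$ if and only if $t\in N_s$. Suppose also that, given $M$, we have $X_t\in A_t$, and the conditional law of $X_t$ given the other sites is strictly positive on $A_t$ and depends only on $X_{N_t\setminus\{t\}}$. Then $\{g(X_t)\}$ is noisy.*

**Proof of Theorem 2.2.1.** Assume (a), and realize $Y$ as in (1). Take an independent forest from Lemma 2.3.1 and mark it with $K$ to obtain $\omega$. Given $(Z,\omega)$, draw $X^0$ and $\zeta$ independently from $\nu^\omega$ and $\lambda^\omega$, and put

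$$X=(Z+\zeta)\cdot X^0. \tag{4}$$

This field is stationary. Given $(Z,\omega,\zeta)$ it is Gibbs for $\Phi$, so it is also Gibbs unconditionally. By (3), $\bar f(X)=Z+\zeta+\bar f(X^0)$. By Proposition 2.3.1(iii), this has the law of $Y$. Thus (b) holds, and (b) trivially implies (c).

Assume (c). Number the states $1,2,\dots$, and choose $m$ so that $g$ maps the first $m$ states onto $E$. Let $M_t=\max(X_t,m)+G_t$, where the $G_t$ are independent of $X$ and of each other, with $\mathbb P(G_t=j)=2^{-j-1}$ for $j\ge0$. By Bayes' rule, the law of $X_t$ given $M$ and the other sites is its Gibbs conditional law reweighted by $2^{\max(a,m)}1\{a\le M_t\}$. Apply Proposition 2.3.2, with $A_t$ the set of states $a\le M_t$ and $N_t=\{t\}\cup\partial\{t\}$. q.e.d.

**Proof of Theorem 2.2.2.** We introduce bond variables in the manner of Edwards and Sokal [7]. Given $Y$, select each set $W$ with $\Psi_W\not\equiv0$ independently, with probability

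$$1-\exp\{\Psi_W(Y)-2\|\Psi_W\|_\infty\}.$$

This probability lies in $(0,3\|\Psi_W\|_\infty]$, so almost surely each site belongs to finitely many selected sets. Let $M$ be the collection of selected sets.

For an unselected set, the probability of not being selected cancels the factor $e^{-\Psi_W}$. Hence the law of $Y_t$ given $M$ and the other sites is proportional to

$$\prod_{W\in M,\ W\ni t}\big(e^{-\Psi_W}-e^{-2\|\Psi_W\|_\infty}\big)>0 .$$

Proposition 2.3.2 applies, with $A_t=E$ and with $N_t$ the union of $\{t\}$ and the selected sets containing $t$. This gives (a). q.e.d.

**Proof of Theorem 2.2.3.** Let $\omega$ be the forest of Lemma 2.3.1, independent of $Z$, with all marks $1$.

For (i), take $X=Z\cdot x^\omega$, so that $\bar f(X)=Z$. If $V$ is finite and $t\in V$, the path from $t$ first leaves $V$ at a site of $\partial V$, whose record contains $X_t$. Every record that contains $t$ describes it correctly. Thus $X_V$ is a function of $X_{\partial V}$, and $X$ is Markov.

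For (ii), take $X=Z\cdot X^0$, with $X^0$ drawn from $\nu^\omega$. Say that a record at $s$ *mentions* $t$ if it contains the position $t-s$. Its weight then exceeds $\|t-s\|_1$. Fix $t$. By Proposition 2.3.1(ii) and the Borel–Cantelli lemma, for all but finitely many $s$ we have $X^0_s=x^\omega_s$ whenever either record mentions $t$. So infinitely many records of $X$ mention $t$, and all but finitely many of them give it the label $Z_t$. This recovers $Z$ from $X$ equivariantly. q.e.d.

The propositions rest on two general lemmas, whose proofs are postponed to the end of the section.

**Lemma 2.3.2** *Let $w_D$ be complex numbers indexed by the finite subsets of $S$, with $w_\emptyset=1$ and $w_{D\cup D'}=w_Dw_{D'}$ whenever $\bar D\cap D'=\emptyset$. Suppose that $|w_D|\le\prod_{t\in D}\delta_t$, where $0<\delta_t\le\theta$. Then there are numbers $L_C$, indexed by the finite nonempty connected sets, such that for every finite $V$*

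$$\sum_{D\subset V}w_D=\exp\sum_{C\subset V}L_C,\qquad |L_C|\le\prod_{t\in C}\frac{4\delta_t}{\theta}.$$

*The number $L_C$ depends only on $\{w_D\}_{D\subset C}$, and conjugating the $w_D$ conjugates $L_C$.*

**Lemma 2.3.3** *Let $\rho$ be a strictly positive vector and $\{B_i\}_{i\in I}$ a finite family of commuting real matrices. Write $|B_i|$ for the entrywise absolute value, and put $\rho_J=\prod_{j\in J}(1+B_j)\rho$. Suppose there are sets $N(i)\subset I$ and numbers $\alpha_i\in(0,\frac12]$ and $s_i\ge\sum_{j\in N(i)}\alpha_j$ such that*

$$|B_i|\rho_J\le\alpha_ie^{-3s_i}\rho_J\quad\text{whenever } J\cap N(i)=\emptyset\text{ and }\rho_J>0. \tag{5}$$

*Then $\rho_J>0$ for all $J\subset I$. Inequalities between vectors are entrywise.*

**Proof of Proposition 2.3.1.**

*Step 1: energy estimates.* Fix a finite set $V$ and a configuration outside it. Describe a configuration in $V$ by giving, for each site, either the neighbor to which it is attached or, if it is unattached, its state. Weights increase strictly along attachments, so attachments form no cycles, and the description determines the configuration. By (2),

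$$\sum_{x_V}\exp\Big\{-(\beta-1)\sum_{t\in V\text{ unattached}}|x_t|\Big\}\le(\Delta+1)^{|V|}. \tag{6}$$

In particular, all partition functions of $\Phi$ are finite.

Let $\Omega_D$ be the set of configurations that differ from $x^\omega$ exactly on the finite set $D$, and let $x\in\Omega_D$. Call $t\in D$ a *top* if $p(t)\notin D$. In that case $p(t)$ lists $t$, with branch $x^\omega_t\neq x_t$, so $t$ contributes $|x^\omega_t|$ to $H_2(x)$. Every site of $D$ lies in $T_t$ for some top $t$. Hence

$$H_2(x)\ge\sum_{t\in D}k_t,\qquad H_2(x)\ge|x_t^\omega|\quad(t\in D). \tag{7}$$

A site of $D$ cannot be attached to a site outside $D$, since it would then have its state from $x^\omega$. So the chain of attachments from any $t\in D$ ends at an unattached site of $D$, and

$$H_1(x)\ge|x_t|\quad(t\in D). \tag{8}$$

Combining (2), (6) and (7) gives

$$\sum_{x\in\Omega_D}e^{-(\beta-1)H(x)}\le\prod_{t\in D}\delta_t,\qquad\text{where }\delta_t=c\,2^{-k_t}. \tag{9}$$

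*Step 2: the expansion.* For a character $\chi$ of the compact group $E^S$, put

$$w_D(\chi)=\sum_{x\in\Omega_D}e^{-\beta H(x)}\chi(\bar f(x)),\qquad \Xi_V(\chi)=\sum_{D\subset V}w_D(\chi).$$

The energy is additive over the connected components of $D$, and $\bar f(x)$ vanishes off $D$. So, by (9), Lemma 2.3.2 applies. It yields numbers $L_C(\chi)$ that depend only on the restriction of $\chi$ to $E^C$. Put $\alpha_C=(2\Delta^2)^{-|C|}$. The choice of $c$ gives

$$|L_C(\chi)|\le\alpha_C,\qquad \sum_{C\ni t}\alpha_C\le1. \tag{10}$$

*Step 3: the Gibbs measure.* Let $\nu_V$ be the Gibbs distribution in $V$ with boundary condition $x^\omega$. For finite $F\subset V$, consider those components of the disagreement set $\{t:x_t\ne x_t^\omega\}$ that meet $F$.

Let $D\subset V$ be a set all of whose components meet $F$, and let $x\in\Omega_D$. The $\nu_V$-probability that the components under consideration have union $D$ and carry the states $x_D$ is

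$$e^{-\beta H(x)}\frac{\Xi_{V\setminus(F\cup\bar D)}(1)}{\Xi_V(1)}=e^{-\beta H(x)}\exp\Big\{-\sum_{\substack{C\subset V\\ C\cap(F\cup\bar D)\ne\emptyset}}L_C(1)\Big\}. \tag{11}$$

By (10), this converges as $V\uparrow S$. It is at most $e^{-\beta H(x)}$, and by (9) these bounds have total sum at most

$$\prod_{t\in F}\Big(1+\sum_{C\ni t}w_C(1)\Big)\le2^{|F|}.$$

Therefore the marginal of $\nu_V$ on $F$ converges in total variation, and the limit does not depend on how $V$ increases. The limits define a probability measure $\nu^\omega$, measurable and equivariant in $\omega$. The Gibbs property is a family of linear identities between cylinder probabilities, so it passes to the limit. This proves (i).

For (ii), take $F=\{t\}$ in (11). By (7) and (8), only configurations with $H(x)>n$ contribute to the event in question. By (9), its probability is at most $e^{-n}\sum_{m\ge1}(\Delta^2c)^m\le e^{-n}$.

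*Step 4: completing the noise.* Let $\eta_V$ be the law of $\bar f(x)$ under $\nu_V$, regarded as a law on $E^V$. Its Fourier transform is

$$\hat\eta_V(\chi)=\frac{\Xi_V(\chi)}{\Xi_V(1)}=\exp\sum_{C\subset V}\big(L_C(\chi)-L_C(1)\big).$$

Let $b_C$ be the function on $E^C$ whose Fourier transform is $\exp\{L_C(1)-L_C(\chi)\}-1$. It is real, because $L_C(\bar\chi)=\overline{L_C(\chi)}$, and its values sum to zero. Fourier inversion and the inequality $|e^u-1|\le2|u|$ for $|u|\le1$ give

$$\|b_C\|_1\le4q^{|C|}\prod_{t\in C}\frac{4\delta_t}\theta. \tag{12}$$

Let $B_C$ act on functions on $E^V$ as convolution by $b_C$ in the coordinates of $C$. Put $\rho=\prod_{t\in V}\pi_{k_t}$ and

$$\lambda_V=\prod_{C\subset V}(1+B_C)\,\rho .$$

Taking Fourier transforms shows that $\lambda_V$ has total mass one and that $\eta_V*\lambda_V=\rho$.

We show that $\lambda_V$ is positive. In Lemma 2.3.3, let $N(C)$ consist of the connected subsets of $V$ that meet $C$. By (10), we may take $s_C=|C|$. If no member of $J$ meets $C$, then $\rho_J$ is the product of $\prod_{t\in C}\pi_{k_t}$ and a function of the other coordinates. When $\rho_J>0$, changing the coordinates in $C$ therefore multiplies it by at most $\prod_{t\in C}q2^{k_t}$. With (12), this gives

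$$|B_C|\rho_J\le\Big(\frac{16q^2c}{\theta}\Big)^{|C|}\rho_J=\alpha_Ce^{-3|C|}\rho_J,$$

which is (5). So $\lambda_V$ is a probability measure.

Extend configurations by zero outside $V$, and let $\lambda^\omega$ be a weak limit point of the $\lambda_V$ as $V\uparrow S$. If $\eta^\omega$ is the law of $\bar f(x)$ under $\nu^\omega$, then $\eta^\omega*\lambda^\omega=\prod_t\pi_{k_t}$. This is (iii).

Each Fourier coefficient of $\prod_t\pi_{k_t}$ is a finite product of factors $1-2^{-k_t}$, so none vanishes. Hence $\hat\lambda^\omega$ is the quotient of these coefficients by $\hat\eta^\omega$. It follows that $\lambda^\omega$ is unique, measurable and equivariant. q.e.d.

**Proof of Proposition 2.3.2.** Condition on $M$. Let $\gamma_t$ be the conditional law at $t$, and let $1/r_t$ be its smallest value. Every finite pattern with entries in the sets $A_t$ has positive probability, since changing one entry preserves positivity. Put

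$$\alpha_t=\min_{s\in N_t}\frac1{2|N_s|},\qquad \epsilon_t=\frac{\alpha_t}{4e^3r_t}.$$

By symmetry of the neighborhoods, $\sum_{s\in N_t}\alpha_s\le1$.

Let $U_t$ be averaging over the coordinate at $t$. The channel $\kappa_t=(1-\epsilon_t)1+\epsilon_tU_t$ replaces this coordinate, with probability $\epsilon_t$, by a uniform element of $A_t$. Its inverse is $1+B_t$, where

$$B_t=\frac{\epsilon_t}{1-\epsilon_t}(1-U_t).$$

Fix a finite set $V$, and let $\rho$ be the conditional law of $X$ on $\bigcup_{t\in V}N_t$. For $t\in V$, the vector $\rho$ is $\gamma_t$ times a function that does not depend on the coordinate at $t$. The same is true of $\rho_J$ if $J\subset V\setminus N_t$, since the operators $B_j$, $j\in J$, act on coordinates that do not occur in $\gamma_t$. When such a $\rho_J$ is positive, it follows that

$$|B_t|\rho_J\le2\epsilon_t(1+r_t)\rho_J\le\alpha_te^{-3}\rho_J .$$

Lemma 2.3.3, with $N(t)=N_t\cap V$ and $s_t=1$, shows that $\prod_{t\in V}\kappa_t^{-1}\rho>0$.

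Sum out the coordinates outside $V$. We find that $\prod_{t\in V}\kappa_t^{-1}$, applied to the conditional law of $X_V$, is a probability measure. These measures are consistent as $V$ varies, because each $\kappa_t^{-1}$ preserves total mass. They define a law that depends measurably and equivariantly on $M$.

Draw $X'$ from this law. Passing $X'$ through the independent channels $\kappa_t$ reproduces the conditional law of $X$. So we may take $P_t$ to be the image of $\kappa_t(X'_t,\cdot)$ under $g$. This vector is strictly positive because $g(A_t)=E$, and the field $P$ is stationary. q.e.d.

We now supply the two postponed proofs.

**Proof of Lemma 2.3.2.** Consider $\Xi_V(z)=\sum_{D\subset V}w_D\prod_{t\in D}z_t$ on the polydisc $|z_t|\le\theta/\delta_t$. We claim that $\Xi_V\ne0$ there, and that $|\Xi_V/\Xi_{V\setminus\{t\}}-1|\le\frac12$ for $t\in V$. Separating the component of $t$ gives

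$$\Xi_V-\Xi_{V\setminus\{t\}}=\sum_{\substack{t\in C\subset V\\ C\text{ connected}}}w_C\Big(\prod_{s\in C}z_s\Big)\,\Xi_{V\setminus\bar C}.$$

By induction on $|V|$, we have $|\Xi_{V\setminus\bar C}/\Xi_{V\setminus\{t\}}|\le2^{(\Delta+1)|C|}$. The claim follows, because $\sum_{n\ge1}(\Delta^22^{\Delta+1}\theta)^n=\frac12$.

Summing the principal logarithms of successive ratios gives the holomorphic branch of $\log\Xi_V$ that vanishes at $z=0$. Its modulus is at most $|V|$. Define

$$L_C(z)=\sum_{V\subset C}(-1)^{|C\setminus V|}\log\Xi_V(z).$$

Möbius inversion gives $\log\Xi_V=\sum_{C\subset V}L_C$. If $C$ is disconnected, each $\log\Xi_V$ splits into terms belonging to the separate components of $C$, and so $L_C=0$.

Also $|L_C|\le2^{|C|}|C|\le4^{|C|}$. If $z_t=0$ for some $t\in C$, the terms of $L_C$ cancel in pairs. The Schwarz lemma, applied in each variable, therefore gives $|L_C(1,\dots,1)|\le\prod_{t\in C}4\delta_t/\theta$. The remaining assertions follow from the definition of $L_C$. q.e.d.

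**Proof of Lemma 2.3.3.** We prove by induction on $|J|$ that $\rho_J>0$ and that $|B_i\rho_J|\le\alpha_i\rho_J$ for $i\notin J$. Positivity of $\rho_J$ follows from these statements for smaller sets.

Let $J'=J\setminus N(i)$. Add the elements of $J\cap N(i)$ to $J'$ one at a time, and use $e^{-2\alpha}\le1-\alpha$ and $1+\alpha\le e^{\alpha}$ for $0\le\alpha\le\frac12$. The induction hypothesis gives

$$e^{-2s_i}\rho_{J'}\le\rho_J\le e^{s_i}\rho_{J'}.$$

Hence, by (5),

$$|B_i\rho_J|\le e^{s_i}|B_i|\rho_{J'}\le\alpha_ie^{-2s_i}\rho_{J'}\le\alpha_i\rho_J .$$

q.e.d.

**Remark.** The proof of Theorem 2.2.3(i) works with any forest that is jointly stationary with $Z$. By [3], a measure-preserving locally finite Borel graph whose components are almost all infinite and not two-ended has, off a null set, a Borel one-ended spanning subforest. So if the shift acts freely on $Z$ and $d\geq2$, the forest can be chosen as a factor of $Z$. The Markov field $X$ is then isomorphic to $Z$.

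## 3 The Size of the Hidden States

A cube of side $\ell$ may need of order $\ell^d$ bits of information from outside. In a Markov field, these bits must pass through a boundary of order $\ell^{d-1}$ sites. The construction of §2 sends them through a few sites with very large states. We now show that no construction has a tail of smaller order for all fields.

### 3.1 Statement of Results

Identify $A$ with the positive integers by listing the records in order of increasing weight. For stationary fields, $\bar d(Y,Z)$ denotes the minimum of $\mathbb P(Y_0\ne Z_0)$ over stationary joinings.

**Theorem 3.1.1** *Let $d\ge2$. The Markov field in Theorem 2.2.3(i) can be chosen so that*

$$\mathbb P(X_0>N)=O\big((\log N)^{-(d-1)/d}\big).$$

*If $Y$ is uniformly noisy, so can the Gibbs field in Theorem 2.2.1(b).*

**Theorem 3.1.2** *Let $d\ge2$, and let $\psi$ be positive with $\psi(N)=o((\log N)^{-(d-1)/d})$. There is an ergodic stationary $\{-1,1\}$-valued field $Z$ such that*

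$$\bar d\big(Z,\{g(X_t)\}\big)=\tfrac12$$

*for every stationary Markov field $X$ on the positive integers with $\mathbb P(X_0>N)=O(\psi(N))$, and every $\{-1,1\}$-valued function $g$.*

**Remarks.**

1. The value $\frac12$ is attained by the independent joining. So no such model, however it is coupled to $Z$, predicts $Z_0$ better than chance.

2. Flipping each value of $Z$ independently with probability $\epsilon\in(0,\frac12)$ gives an ergodic, uniformly noisy field at distance at least $\frac12-\epsilon$ from the same models. Both parts of Theorem 3.1.1 are therefore sharp.

3. If $X_0$ has finite entropy and its states are numbered by decreasing probability, then $\mathbb E\log X_0<\infty$. Taking $\psi(N)=1/\log(N+1)$ thus gives one field at distance $\frac12$ from all hidden Markov fields with finite-entropy states. This includes all the finite-state models of [15].

### 3.2 Proof

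**Proof of Theorem 3.1.1.** In the Markov case $|X_0|=|T_0|$. In the Gibbs case, take $K$ equal to a constant $k$. Then (4) and Proposition 2.3.1(ii) give

$$\mathbb P(|X_0|>n)\le\mathbb P(k|T_0|>n)+e^{-n}.$$

In both cases, Lemma 2.3.1 yields $\mathbb P(|X_0|>n)=O(n^{-(d-1)/d})$. Since at most $R^{n+1}$ records have weight at most $n$, the result follows. q.e.d.

**Proof of Theorem 3.1.2.** We use a category argument. Let $\mathcal F$ be the compact set of stationary laws on $\{-1,1\}^S$ that are invariant under a global change of sign.

The ergodic members of $\mathcal F$ form a $G_\delta$ set. They are also dense. Indeed, given $\mu\in\mathcal F$, fill a grid of large cubes with independent samples from $\mu$ and shift the grid uniformly.

For each integer $m$, let $\mathcal K_m$ be the set of laws of $\{g(X_t)\}$, where $X$ is stationary and Markov with $\mathbb P(X_0>N)\le m\psi(N)$ for all $N\ge m$. This set is compact, for three reasons: the laws of $X$ are tight, the Markov property is a family of polynomial identities between cylinder probabilities, and any sequence of functions $g$ has a pointwise convergent subsequence. Since $\bar d$ is jointly lower semicontinuous, the set

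$$\mathcal O_{m,\epsilon}=\{\mu\in\mathcal F:\ \bar d(\mu,\nu)>\tfrac12-\epsilon\text{ for all }\nu\in\mathcal K_m\}$$

is open. By Baire's theorem, it suffices to show that it is dense for every $m$ and $\epsilon>0$.

Fix $\mu\in\mathcal F$ and an integer $k$. Let $Q$ be a cube whose side $\ell$ is a multiple of $k$. Fill $Q$ with independent blocks of side $k$ drawn from $\mu$, extend periodically, and shift by a uniform element of $Q$. Call the result $Z$. Its law belongs to $\mathcal F$, and it tends to $\mu$ as $k\to\infty$, uniformly in $\ell$. We show that, for fixed $k$ and large $\ell$, this law belongs to $\mathcal O_{m,\epsilon}$.

Consider a stationary joining of $Z$ with $Y=\{g(X_t)\}$, where $X$ and $g$ are as in the definition of $\mathcal K_m$. Extend it to a stationary joining of $Z$ with $X$.

The field $Z$ has finitely many possible realizations $z$, each fixed by $\ell\mathbb Z^d$. So $\mathbb P(Z=z\mid X)$ is invariant under those shifts. Approximating it in $L^1$ by local functions, and shifting them away from $Q$, shows that it is almost surely a function of $X_{S\setminus Q}$. Thus $Z$ and $X$ are conditionally independent given $X_{S\setminus Q}$. By the Markov property,

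$$\ell^d\,\mathbb E[Y_0Z_0]=\mathbb E\sum_{t\in Q}Z_t\,h_t(X_{\partial Q}),\qquad h_t(X_{\partial Q})=\mathbb E[Y_t\mid X_{\partial Q}]. \tag{13}$$

Fix $\delta\in(0,1)$, and let $\mathcal A$ be the set of boundary configurations $b$ with $\sum_{t\in\partial Q}\log b_t\le\delta\ell^d$. Since $\sum_nn^{-2}<2$,

$$|\mathcal A|\le e^{2\delta\ell^d}\,2^{|\partial Q|}.$$

The hypothesis on $\psi$ gives, uniformly over the fields $X$ considered,

$$\mathbb E\min(\log X_0,\ell^d)=\int_0^{\ell^d}\mathbb P(\log X_0>s)\,ds=o(\ell).$$

If $X_{\partial Q}\notin\mathcal A$, then also $\sum_{t\in\partial Q}\min(\log X_t,\ell^d)>\delta\ell^d$. Since $|\partial Q|=2d\ell^{d-1}$, Markov's inequality shows that $\mathbb P(X_{\partial Q}\notin\mathcal A)\to0$ as $\ell\to\infty$.

Now fix $b$ and the random shift. Then $\sum_{t\in Q}Z_th_t(b)$ is a sum of $(\ell/k)^d$ independent symmetric variables, each bounded by $k^d$. Its moment generating function at $s$ is therefore at most $\exp(s^2k^d\ell^d/2)$. The usual maximal inequality gives

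$$\mathbb E\max_{b\in\mathcal A}\Big|\sum_{t\in Q}Z_th_t(b)\Big|\le\sqrt{2k^d\ell^d\log(2|\mathcal A|)}.$$

Substituting in (13), we obtain $\mathbb E[Y_0Z_0]\le2\sqrt{k^d\delta}+o(1)$ as $\ell\to\infty$, uniformly over the models and the joinings. Choose first $\delta$ small and then $\ell$ large, so that this bound is at most $\epsilon$. Then

$$\mathbb P(Y_0\ne Z_0)=\tfrac12\big(1-\mathbb E[Y_0Z_0]\big)\ge\tfrac12-\tfrac\epsilon2,$$

and the law of $Z$ lies in $\mathcal O_{m,\epsilon}$. q.e.d.
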